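# Exact Min-Entropy Chain Rules for a Fixed Number of Blocks with Logarithmically Many Spoiled Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-entropy satisfies the chain rule approximately once a little auxiliary information about the source is revealed. The known decompositions make the source flat only up to a multiplicative factor. We ask whether this factor can equal one, and prove that it can.

For any finitely valued $X=(X_1,\dots,X_t)$ we construct a variable $B$, in general a randomized function of $X$, with
$$H(B)\le O(2^{7t})\log(2+H(X))+O_t(1).$$
Given any value of $B$, all marginals of $X$ are exactly uniform on their supports and have integer entropies. Hence the chain rule holds for all subsets of blocks, with no additive error and no failure probability. Both the logarithm and an exponential dependence on $t$ are necessary.

The core is a combinatorial theorem. For fixed $m$, any $m$ functions on an $N$-element set become simultaneously regular, with exactly equal fibres, on each part of a partition into $\mathrm{polylog}(N)$ parts. This replaces the constant factor in the partition theorem of Alon, Newman, Shen, Tardos and Vereshchagin by equality. The proof is nonconstructive and rests on an absorption lemma for subset sums of integer vectors.

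## I. Introduction

### A. Approximate vs Exact Chain Rules

The identity
$$H_\infty(X,Y)=H_\infty(X|Y)+H_\infty(Y)\tag{1}$$
is false in general. Skórski [Sko17] proposed to restore it by *spoiling*. One reveals a short variable, conditioned on which every block is flat up to a factor $2^{O(\delta)}$. The intended chain rule has error $O(\delta)$, and the stated cost contains a term $t\log(1/\delta)$. We ask what happens at $\delta=0$:

> Can a source be made exactly flat, in all its marginals at once, by spoiling few bits?

Such distributions are called *quasi-uniform* [Cha01]. For them all Rényi entropies agree, and (1) is an identity between logarithms of set sizes.

### B. Need for a New Argument

Approximate flatness is obtained by rounding logarithms of probabilities. At $\delta=0$ there is nothing to round to, and the problem becomes one of solving equations in zeros and ones.

For two blocks we must split a bipartite graph into a few exactly biregular graphs. For more blocks we must control the degrees of a hypergraph whose vertex classes may have very different sizes. Deleting an edge to repair one degree disturbs several others. Every divisibility constraint imposed by the hypergraph must also be met.

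### C. Our Contribution

**Theorem (Informal).** *Fix $t$. Any source of $t$ blocks of $n$ bits is a mixture of exactly quasi-uniform sources. The index of the mixture has entropy at most $2^{O(t)}\log n$ for large $n$, and some sources require $(2^t-1-o(1))\log n$.*

The formal statements are Theorems 1 and 2 and Proposition 1. Thus, for a fixed number of blocks, exact flatness costs $\Theta(\log n)$ bits in the worst case.

#### Our Tools

*a) Hiding sums in noise.* Suppose that a random subset sum is almost invariant under a shift by any single vector of a family. We show that it then hides the sum of an arbitrarily correlated selection of these vectors, up to a small fraction of a bit per vector. Posterior resampling turns this into exact identities between subset sums.

*b) Mutual correction.* We regularize the functions one at a time, starting with the one that has the largest fibres. At each stage two random samples miss a prescribed degree sequence slightly, and each cancels the error of the other.

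*c) Entropy as a potential.* The required shift invariance is obtained by deleting elements. Each deletion is charged to the entropy of a random degree sequence.

### D. Related Works

Spoiling knowledge goes back to [BBCM95]. Theorem 1 of [Sko17] compares conditional probabilities of the *original* distribution at points of the same part. Conditioning on the part changes these probabilities by factors depending on the prefix, so we do not rely on that theorem or its corollary.

The closest result is due to Alon, Newman, Shen, Tardos and Vereshchagin [ANSTV07]. They partition a finite set of fixed dimension into polylogarithmically many parts in which parallel sections have the same size up to a constant factor. Matveev and Romashchenko [MR26a, MR26b] use this to decompose random variables into almost uniform components and a small remainder. We remove both the factor and the remainder, at the price of a large exponent. Exactly quasi-uniform distributions arise in [Cha01, CY02] from many independent copies of a source, whereas we have one copy.

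Exactly regular subgraphs of almost regular graphs are found in [AFK84, CJMM24]. For hypergraphs, Janzer, Sudakov and Tomon [JST22] use sunflowers of matchings. These works seek one degree common to all vertices. In hypergraphs this can be impossible even at polynomial average degree [JST22], so it matters that our degrees may differ between classes.

Our resampling step follows the entropic and Bayesian proofs [Tao20, MNSZ22] of the spread lemma [ALWZ21]. Reserving a random structure for final corrections is the absorbing method [RRS06]. The deletion step is analogous to removing weak edges in cut sparsification [BK96].

### E. Applications

After spoiling, the blocks can be converted online into perfectly fair bits, in any order of arrival, and sampling blocks loses no entropy rate on average. For fixed $m$, we also decompose every $m$-partite $m$-uniform hypergraph into polylogarithmically many semiregular ones.

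### F. Organization

Section II fixes notation, and Section III develops absorption. Section IV proves the main theorems and the lower bound. Section V gives the applications, and Section VI concludes.

## II. Preliminaries

### A. Basic Notation

We write $[t]=\{1,\dots,t\}$ and $X_I=(X_i)_{i\in I}$. A *fibre* of $f$ on $S$ is a nonempty set $S\cap f^{-1}(y)$. The function is *regular* on $S$ if all its fibres have the same size. Logarithms are binary. In Section III and in Claim 2, entropy and mutual information are measured in nats.

### B. Distances, Entropies

Statistical distance is $d_{TV}$, and Shannon entropy is $H$. As usual, $H_\infty(X)=-\log\max_x\Pr[X=x]$. Worst-case and average conditional min-entropy [DORS08] are $H_\infty(X|Y)$ and $\widetilde H_\infty(X|Y)$.

**Definition 1.** A tuple $X$ is *quasi-uniform* if every $X_I$ is uniform on its support.

Besides the inequalities of Chernoff and Pinsker, we use two standard facts.

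- *Donsker–Varadhan.* We have $\mathbb E\,g(U,V)\le I(U;V)+\ln\mathbb E\,e^{g(U,V')}$ in nats, where $V'$ is a copy of $V$ independent of $U$.
- *Negative association* [JP83]. Consider independent groups of indicator variables, with at most one indicator equal to 1 in each group. Decreasing events that depend on disjoint sets of indicators have joint probability at most the product of their probabilities.

### C. Systems and Samples

In the proof of Theorem 1, $m$ is fixed and $N$ is large. Implied constants may depend on $m$, except in exponents. Put
$$L=\lceil\log^2N\rceil,\qquad \beta=L^{-20m},\qquad G=\beta^{-16m}.$$
A quantity is *negligible* if it is at most $e^{-cL}$ for a constant $c>0$. An event holds *whp* if its complement has negligible probability. We may take union bounds over $N^{O(1)}$ events with a common $c$. By Markov's inequality, an event of negligible probability has, whp, negligible conditional probability given any random variable.

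**Definition 2.** A *system* has at most $N^2$ items, partitioned into at most $N$ groups. Item $i$ has a vector $v_i\in\{-1,0,1\}^d$ and a weight $w_i\ge0$. Each group $u$ has total weight $w(u)\le\beta$.

In a *$\lambda$-sample*, each group independently picks at most one of its items, picking $i$ with probability $\lambda w_i$.

Independent labelling splits a $(\lambda_1+\dots+\lambda_s)$-sample into $\lambda_l$-samples on disjoint groups. If groups pick independently with probabilities at most $\lambda w_i$, the result can be enlarged to a $\lambda$-sample. A *Poisson multiset of intensity $\lambda w$* contains each $i$ an independent $\mathrm{Poisson}(\lambda w_i)$ number of times.

For a set or multiset $A$ of items, let $v(A)$ be the sum of its vectors and $\Sigma(A)$ the set of its subset sums. Put $\Sigma^\pm(A)=\Sigma(A)-\Sigma(A)$. Let $Z_A=\sum_{i\in A}\xi_iv_i$, where the $\xi_i$ are independent fair bits, and define
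$$\mathrm{err}(z,A)=\Pr_\xi[Z_A+z\notin\Sigma(A)].$$
Enlarging $A$ cannot increase this quantity. It is even in $z$, as one sees by complementing the bits, and it equals 1 for $z\notin\Sigma^\pm(A)$. For disjoint $A,A'$,
$$\mathrm{err}(z+z',A\cup A')\le \mathrm{err}(z,A)+\mathrm{err}(z',A').\tag{2}$$

**Definition 3.** A set $A$ is *smoothing* if $d_{TV}(Z_A;Z_A+v_i)\le\beta$ for all items $i$. The system is *smooth* if a $\beta^3$-sample is smoothing whp.

These distances cannot increase when $A$ is enlarged.

**Definition 4.** A random vector $z$ is *$\lambda$-small* if it can be coupled with a $\lambda$-sample $W$ so that $z\in\Sigma^\pm(W)$ whp.

Smallness depends only on the law of $z$, and it is preserved when $\lambda$ increases.

## III. Auxiliary Lemmas

The first lemma is the familiar dyadic regularization (compare [ANSTV07, JST22]). Call $T$ *$K$-balanced* for some functions if, for each of them, the largest fibre size times the number of fibres is at most $K|T|$.

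**Lemma 1 (Approximate regularity).** *Given $q=O(1)$ functions on a set of size at most $N$, there is an $O(1)$-balanced subset of relative size $\Omega(\log^{-q-1}N)$.*

*Proof.* Suppose $T$ is $K$-balanced, with largest fibre sizes $\Delta_i$. At most half of its elements lie in an $f_i$-fibre smaller than $\Delta_i/(2qK)$ for some $i$. Classify the others by the dyadic ranges of their $q$ fibre sizes. The largest class $T'$ has size at least $|T|/(2\log^q(4qK))$.

For each function, the largest fibre size times the number of fibres on $T'$ is at most $2|T|$. So $T'$ is $4\log^q(4qK)$-balanced. Iterate from $K=N$ until $K=O(1)$. The first round loses a factor $O(\log^qN)$, and the remaining $O(\log^*N)$ rounds together lose $o(\log N)$. ∎

In the next lemma, the elements of $K$ may be correlated arbitrarily.

**Lemma 2 (Noise hides sums).** *Let $A$ and $W$ be fixed sets of at most $N$ items, with $A$ smoothing. If $K\subseteq W$ is random and independent of $Z_A$, then*
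$$I(K;Z_A+v(K))\le2\beta L\,\mathbb E|K|+2Ne^{-L}.$$

*Proof.* Let $Q$ be the law of $Z=Z_A$. For an item $i$ with $v_i\ne0$, define a random move. From a point $z$, draw $y$ uniformly from $(0,Q(z)]$. The set $\{Q\ge y\}$ splits into maximal progressions of difference $v_i$. Move $z$ one step forward in its progression, cyclically. For each $y$ this permutes $\{Q\ge y\}$, so the move preserves $Q$.

The move sends $z$ to $z+v_i-c_iv_i$. Here $c_i=0$ unless $z$ ends its progression, in which case $c_i\le2N+1$ is the length of the progression. For $z\sim Q$,
$$\Pr[c_i\ne0]=\sum_z(Q(z)-Q(z+v_i))^+\le\beta.$$

Starting from $Z$, perform the moves for $i\in K$ in order. Set $c_i=0$ when no move is made for $i$. Given $K$, every intermediate point has law $Q$. We obtain $Z'\sim Q$ with
$$Z+v(K)=Z'+\sum_{i\in W}c_iv_i,\qquad \Pr[c_i\neq0]\le\beta\Pr[i\in K].$$
Therefore
$$I(K;Z+v(K))=H(Z+v(K))-H(Z)\le\sum_{i\in W}H(c_i).$$
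Bound $H(c_i)$ by the cross-entropy with the law that puts mass $1-e^{-L}$ at zero and spreads the rest evenly over $[2N+1]$. This gives $H(c_i)\le2e^{-L}+2L\Pr[c_i\ne0]$. Summing proves the lemma. ∎

**Lemma 3 (Absorption).** *In a smooth system, let $z$ be $\lambda$-small, where $\beta^3\le\lambda\le L^{-3}$. Let $W'$ be an $L^3\lambda$-sample having any joint law with $z$. Then $\mathbb E\,\mathrm{err}(z,W')$ is negligible. In particular, $z\in\Sigma^\pm(W')$ whp.*

*Proof. Step 1: disjoint samples.* Split one sample into a $\lambda$-sample $W$ and a $15L\lambda$-sample $V$. We show that
$$\mathbb E\max_{K\subseteq W}\mathrm{err}(v(K),V)\quad\text{is negligible.}\tag{3}$$
Let $K_0$ attain the maximum. Split $V$ into $\lambda$-samples $A_l$ and $14\lambda$-samples $P_l$, for $l\in[L]$. Draw the bits of $V$. The items of $P_l$ with bit zero form a $7\lambda$-sample $O_l$.

We construct $K_1,\dots,K_L\subseteq W$, using the bits of $A_l$ for the first time in round $l$. In that round, condition on the sets $A_l$ and $W\cup O_l$. Each item of $W\cup O_l$ then belongs to $W$ independently with probability $1/8$. Moreover, $Z_{A_l}$ is independent of $(W,K_{l-1})$.

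Put $Y=Z_{A_l}+v(K_{l-1})$. Using fresh randomness, draw $K'$ from the conditional law of $K_{l-1}$ given $Y$ and the two conditioned sets. The pairs $(Y,K')$ and $(Y,K_{l-1})$ have the same law. Hence $K'\subseteq W\cup O_l$ and $Y-v(K')\in\Sigma(A_l)$. With $K_l=K'\cap W$, we get
$$Z_{A_l}+v(K_{l-1})-v(K_l)\in\Sigma(A_l)+\Sigma(O_l).\tag{4}$$

Apply Donsker–Varadhan to $g(W,K')=|K'\cap W|-|K'|/4$. The exponential moment for independent arguments is at most 1, because $1+(e-1)/8\le e^{1/4}$. Also, $W\to K_{l-1}\to Y\to K'$ is a Markov chain. If $A_l$ is smoothing, Lemma 2 therefore gives
$$\mathbb E|K_l|\le\tfrac14\mathbb E|K_{l-1}|+I(K_{l-1};Y)\le\tfrac12\mathbb E|K_{l-1}|+2Ne^{-L}.$$
Removing the conditioning adds a negligible term, since $A_l$ is smoothing whp and $|K_l|\le N$.

It follows that $K_L=\emptyset$ whp. In that case, sum (4) over $l$ and add the vectors $v(P_l\setminus O_l)$. The result is $Z_V+v(K_0)\in\Sigma(V)$, which proves (3).

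*Step 2: independent samples.* By (2), evenness and (3),
$$\mathbb E\max_{x\in\Sigma^\pm(W)}\mathrm{err}(x,V)\quad\text{is negligible}\tag{5}$$
when $W$ and a $30L\lambda$-sample $V$ are split from one sample. Given $W$, the groups pick their items of $V$ independently, with probabilities at most $60L\lambda w_i$. So $V$ can be enlarged to a $60L\lambda$-sample independent of $W$, and (5) holds for such a sample.

*Step 3: arbitrary dependence.* Let $W$ witness the smallness of $z$. Take a $60L\lambda$-sample $V$ independent of $(z,W,W')$. By Step 2, $z\in\Sigma^\pm(W)\subseteq\Sigma^\pm(V)$ whp. Now apply Step 2 to $V$ and $W'$, using $3600L^2\le L^3$. ∎

**Lemma 4 (Small vectors).** *The following hold in a smooth system.*

*(a) Suppose $z_1,\dots,z_s$ are $\lambda_l$-small, where $s\le N$, $\lambda_l\ge\beta^3$ and $\Lambda=L^3\sum_l\lambda_l\le1$. Then their sum is $\Lambda$-small, whatever their joint law.*

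*(b) Suppose $z\in\Sigma^\pm(\Pi)$ whp, where $\Pi$ is Poisson of intensity $\lambda w$ and $\beta^3\le\lambda\le L^{-4}$. Then $z$ is $L^4\lambda$-small.*

*(c) A Poisson multiset $\Pi$ of intensity $w$ can be coupled with a 1-sample $F$ so that $v(\Pi)-v(F)$ is $L^4\beta$-small.*

*(d) If $F$ is a $\lambda$-sample with $\lambda\le1$, and the $\sigma_i$ are independent uniform signs, then $\sum_{i\in F}\sigma_iv_i$ is $L^4\beta$-small.*

*Proof.* (a) Split a $\Lambda$-sample into $L^3\lambda_l$-samples and apply Lemma 3 to each.

(b) Order the points of $\Pi$ in each group at random, and let the $l$-th *layer* consist of the $l$-th points. Whp there are at most $L$ layers. Each can be enlarged to a $\lambda$-sample, so (a) applies.

(c) The first layer picks item $i$ of group $u$ with probability
$$w_i\,\frac{1-e^{-w(u)}}{w(u)}\in[(1-\beta)w_i,\,w_i].$$
Enlarge it to $F$. The added items, and each later layer, pick $i$ with probability at most $\beta w_i$, independently over groups. Thus the difference is whp a sum of $L$ vectors that are $\beta$-small. Apply (a).

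(d) Take an independent $\beta^3$-sample $A$. Condition on $F$ and $A$, where we may assume that $A$ is smoothing. Let $Q$ be the law of $Z_A$, and put $s=L/\beta$.

We run a Metropolis chain from independent $Z_1,\dots,Z_s\sim Q$. For each $i\in F$ in turn, choose $a\in[s]$ uniformly and propose to add $\sigma_iv_i$ to $Z_a$. Accept with probability $\min\{1,Q(Z_a+\sigma_iv_i)/Q(Z_a)\}$. The signs are uniform, so every step preserves $Q^{\otimes s}$.

Given the state and $\sigma_i$, the rejection probability is
$$\rho_i=\frac1s\sum_{a=1}^s\left(1-\frac{Q(Z_a+\sigma_iv_i)}{Q(Z_a)}\right)^+.$$
This is an average of $s$ independent $[0,1]$-valued variables of mean at most $\beta$. So whp $\rho_i\le2\beta$ for all $i$.

Implement each step by drawing an independent uniform $\omega_i\in[0,1]$, rejecting exactly when $\omega_i<\rho_i$, and otherwise drawing $a$ from its law given acceptance. Whp the rejected items lie in the $2\beta\lambda$-sample $\{i\in F:\omega_i<2\beta\}$. Finally,
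$$\sum_{i\in F}\sigma_iv_i=\sum_{i\text{ rejected}}\sigma_iv_i+\sum_{a=1}^s\left(Z_a^{\rm end}-Z_a^{\rm start}\right).$$
Each term of the last sum lies in $\Sigma^\pm(A)$. Part (a) applies, and $L^3(2\beta+s\beta^3)\le L^4\beta$. ∎

## IV. Main Result

### A. Chain Rule

**Theorem 1 (Exactly regular partitions).** *There is an absolute constant $c$ with the following property. Let $f_1,\dots,f_m$ be functions on a set $S$ of size $N\ge1$. Then $S$ has a partition into $O_m\big((\log 2N)^{cm^7}\big)$ parts such that, on each part, every $f_j$ is regular and its fibre size is a power of two.*

**Theorem 2 (Exact spoiling).** *Let $X=(X_1,\dots,X_t)$ take finitely many values. There is a discrete variable $B$, jointly distributed with $X$, with the following properties.*

*(a) For every value $b$, the tuple $X|B=b$ is quasi-uniform, and all the numbers $h_b(I)=H(X_I|B=b)$ are integers.*

*(b) $H(B)\le O(2^{7t})\log(2+H(X))+O_t(1)$.*

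*(c) Suppose the blocks have $n\ge2$ bits and $0<\epsilon\le1/4$. Outside an event of probability at most $\epsilon$, the value of $B$ lies in a set indexed by $O(2^{7t})\log n+\log\log(1/\epsilon)+O_t(1)$ bits.*

**Remark 1.** If $X$ is uniform on a set, Theorem 1 lets us take $B$ to be a function of $X$. In general, randomization is necessary. If all point probabilities are distinct, conditioning on a set gives a flat distribution only when that set is a single point.

**Corollary 1 (Exact chain rules).** *For every $b$ and all $I,J\subseteq[t]$,*
$$\begin{aligned}H_\infty(X_I|X_J,B=b)&=\widetilde H_\infty(X_I|X_J,B=b)=H(X_I|X_J,B=b)\\&=H_\infty(X_{I\cup J}|B=b)-H_\infty(X_J|B=b).\end{aligned}$$

*Proof of Corollary 1.* Given $B=b$, every nonzero probability of $X_I$ conditioned on a value of $X_J$ equals $2^{h_b(J)-h_b(I\cup J)}$. ∎

*Proof of Theorem 2.* As in [KY76], expand the probabilities in binary:
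$$\Pr[X=x]=\sum_{s\ge0}2^{-s}\mathbf 1[x\in S_s].$$
Define a level $J$ by $\Pr[X=x,J=s]=2^{-s}\mathbf 1[x\in S_s]$. Then $X|J=s$ is uniform on $S_s$, and $|S_s|\le2^s$.

Partition each $S_s$ by Theorem 1, applied to all $2^t$ coordinate projections, including the constant one. Let $B$ record $J$ and the part containing $X$. This gives (a).

The first nonzero binary digit of $\Pr[X=x]$ has position $s_0\le1-\log\Pr[X=x]$, and $\mathbb E[J|X=x]\le s_0+2$. So $\mathbb EJ\le H(X)+3$ and $H(J)\le\log(H(X)+4)+O(1)$. At level $s$ there are $O_t((s+1)^{c2^{7t}})$ parts, and Jensen's inequality gives (b). For (c), use $|S_s|\le2^{tn}$ and $\Pr[J>s]\le2^{tn-s}$. ∎

### B. Proof of Theorem 1

For large $N$, we find one subset of size $NL^{-O(m^7)}$ with the required regularity. Repeated removal of such subsets then proves the theorem, with singletons used once the remainder has bounded size. After adding the identity to the list, we may assume that one function is injective.

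#### Separating the scales

**Claim 1.** *There is $T\subseteq S$ with $|T|\ge NL^{-O(m^7)}$ as follows. After discarding some functions that have the same fibres on $T$ as a retained one, and reordering, we are left with $f_1,\dots,f_k$ and numbers $D_1,\dots,D_k$ such that:*

*(a) $f_1$ is injective on $T$, $D_1=O(1)$, and $D_{j+1}\ge GD_j$;*

*(b) the $f_j$-fibres on $T$ have size at most $D_j$, and $|f_j(T)|=O(|T|/D_j)$;*

*(c) for all $i,j$, either $f_j$ is a function of $f_i$ on $T$, or all $(f_i,f_j)$-fibres on $T$ have size at most $D_i/G$.*

*Proof.* Put $\Gamma=G^{2m^3+1}$. Apply Lemma 1 to all pairs $(f_i,f_j)$, including $i=j$. This gives a $K$-balanced set $T_0$ with $K=O(1)$, and it loses a factor at most $G$. Let $\Delta_i$ be the largest $f_i$-fibre size on $T_0$.

Suppose that $f_j$ is not a function of $f_i$, but some $(f_i,f_j)$-fibre is larger than $\Delta_i/\Gamma$. Then the pair has at most $K\Gamma|T_0|/\Delta_i$ fibres. Hence at least half of the elements lie in pair fibres of size at least $\Delta_i/(2K\Gamma)$.

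Keep only a largest pair fibre within each $f_i$-fibre. This retains a fraction at least $1/(4K\Gamma)$ and makes $f_j$ a function of $f_i$. Balance again and repeat. Functional dependence persists in subsets, so there are at most $m^2$ rounds. The total loss is $G^{O(m^5)}=L^{O(m^7)}$.

On the final $T_0$, discard duplicate functions. Let $\mathcal C_i$ be the set of $j$ for which $f_j$ is a function of $f_i$. These sets are distinct. For $j\notin\mathcal C_i$, the $(f_i,f_j)$-fibres have size at most $\Delta_i/\Gamma$.

For integers $a_j\in[m^2]$, put
$$p_j=G^{-2a_j},\qquad p=\prod_jp_j,\qquad d_i=\Delta_i\prod_{j\notin\mathcal C_i}p_j.$$
Choose the $a_j$ independently and uniformly. For $i\ne i'$, some $a_j$ occurs in exactly one of $d_i,d_{i'}$. So $G^{-1}<d_i/d_{i'}<G$ has probability at most $1/m^2$. Fix a choice for which this happens for no pair. Note that $\Delta_i/\Gamma\le d_i/G$.

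Retain each value of each $f_j$ independently with probability $p_j$, and keep the elements all of whose values are retained. Given that $e$ is kept, its $f_i$-fibre has expected size at most $d_i+m\Delta_i/\Gamma\le2d_i$. The second term counts the elements that share with $e$ a value of some $f_j$ with $j\notin\mathcal C_i$.

Now delete all elements lying in an $f_i$-fibre larger than $D_i=4md_i$ for some $i$, and call the result $T$. By Markov's inequality, $\mathbb E|T|\ge p|T_0|/2$. Also
$$d_i\,\mathbb E|f_i(T)|\le d_i|f_i(T_0)|\prod_{j\in\mathcal C_i}p_j\le Kp|T_0|.$$
Some outcome therefore satisfies
$$|T|\ge\frac{p|T_0|}4+\frac1{4mK}\sum_id_i|f_i(T)|.$$
This gives the size bound, (b) and (c). Order the functions by $D_i$. The injective one has $D_i=4m$, and it comes first because all $D_i\ge1$. ∎

#### Making the systems smooth

Let $\partial_je$ be the zero-one vector with coordinates $(i,y)$, for $i\ge j$ and $y\in f_i(T)$, whose ones are at the positions $(i,f_i(e))$. Thus $\partial_jM=\sum_{e\in M}\partial_je$ lists the fibre sizes of $f_j,\dots,f_k$ on $M$.

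Let $j<k$ and $S'\subseteq T$. Let $w$ be positive weights on $S'$ whose total $w(u)$ on each $f_j$-fibre $u$ is at most $\beta$. We use two systems, each with one group per fibre.

- The *point system* has items $e\in S'$, with vector $\partial_{j+1}e$ and weight $w(e)$.
- The *pair system* has items $(e,e')$ with $e,e'$ in one fibre $u$. The vector is $\partial_je-\partial_je'$, and the weight is $w(e)w(e')/w(u)$.

In both systems only coordinates $(i,y)$ with $i>j$ can be nonzero.

The construction will discard most values of most functions, and smoothness has to survive this. We therefore reserve random sets $R_i\subseteq f_i(T)$, containing each value independently with probability $\beta^2$.

Relative to a set $S^*\subseteq T$, call $S'\subseteq S^*$ *$j$-closed* if the following holds: whenever $e,e'\in S'$, $g\in S^*$, and
$$f_i(g)\in R_i\cup\{f_i(e),f_i(e')\}\quad\text{for all }i\ge j,$$
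we have $g\in S'$.

**Claim 2.** *There is a fixed $S^*\subseteq T$ with $|S^*|\ge|T|/2$ whose $f_j$-fibres have size $\Theta(D_j)$ for all $j$, and which has the following property. For each $j<k$, whp over $R_{j+1},\dots,R_k$, both systems are smooth for every $(S',w)$ such that:*

- *$S'$ is $(j+1)$-closed;*
- *all $f_j$-fibres of $S'$ are larger than $2\beta^mD_j$;*
- *$w(e)\ge\beta^{3/2}/D_j$ for all $e\in S'$.*

*Proof.* For $j<k$ and $s\in\{1,2\}$, a *$(j,s)$-item* is an $s$-tuple from one $f_j$-fibre of $T$, with the vector defined above. Its *values* are the values of $f_{j+1},\dots,f_k$ on its elements. We delete elements and kill items. An item also dies when one of its elements is deleted.

For each $(j,s)$, consider the following trial. Every $f_j$-fibre of $T$ independently picks at most one of its $(j,s)$-items, each with probability $\pi=\beta^6D_j^{-s}$. Every value of every $f_i$, $i>j$, is marked independently with probability $\beta^3$. Let $A$ be the set of picked live items all of whose values are marked. Define
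$$\Phi_{j,s}=\mathbb E_A\,H(Z_A),$$
where the entropy is over the bits only. This potential never increases when items die. Initially it is $O(L|T|/D_{j+1})$, by Claim 1(b).

For a live item $x$, let $A^x$ have the law of $A\setminus\{x\}$ given $x\in A$. Equivalently, the values of $x$ are marked and its fibre is left out. Call $x$ *rough* if, with probability more than $1/2$,
$$d_{TV}(Z_{A^x};Z_{A^x}+v_x)>\beta/2.$$
Apply the following rules as long as possible, with a small constant $\eta>0$.

1. Kill a rough item.
2. Delete an element that belongs to more than $\beta^mD_j^{s-1}$ of the $(j,s)$-items killed by Rule 1, for some $(j,s)$.
3. Delete all remaining elements of an $f_j$-fibre, $j\le k$, if there are fewer than $\eta D_j$ of them.

For a fair bit $\xi$ independent of $Z$, Pinsker's inequality gives
$$H(Z+\xi v)-H(Z)=I(\xi;Z+\xi v)\ge\tfrac12d_{TV}(Z;Z+v)^2.$$
An item has at most $2m$ values, so $\Pr[x\in A]\ge\pi\beta^{6m}$. Hence Rule 1 lowers $\Phi_{j,s}$ by at least $\beta^{6m+8}D_j^{-s}/16$.

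Rule 1 therefore kills $O(L\beta^{-6m-8}|T|D_j^{s-1}/G)$ items of type $(j,s)$. So Rule 2 deletes $O(L\beta^{-7m-8}|T|/G)=o(|T|)$ elements. By Claim 1(b), Rule 3 deletes at most $|T|/4$ elements if $\eta$ is small. Let $S^*$ be what remains. Its size and fibres are as claimed.

Fix a live $(j,s)$-item $x$. Let the fibres now pick items with probability $L\pi$ each. Let $\widetilde A^x$ consist of the live picks each of whose values is reserved or is a value of $x$.

Colour the picks uniformly with $L$ colours. Since $L\beta^3\le\beta^2$, the reserved sets can be coupled to contain $L$ independent markings. Colour $a$ and marking $a$ then yield a copy of $A^x$ inside $\widetilde A^x$.

Each copy has shift distance above $\beta/2$ with probability at most $1/2$. Given the markings, these are decreasing events in disjoint sets of pick indicators. Negative association and the independence of the markings give
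$$\Pr\left[d_{TV}(Z_{\widetilde A^x};Z_{\widetilde A^x}+v_x)>\beta/2\right]\le2^{-L}.$$
Whp over the reserved sets, the conditional probability of this event is at most $2^{-L/2}$ for all live $x$. Fix such reserved sets, and let $(S',w)$ be as in the claim.

If $x$ is a live item within $S'$, closedness puts all items of $\widetilde A^x$ within $S'$. All weights in the relevant system are at least $\beta^2D_j^{-s}$, and $\beta^5D_j^{-s}\ge L\pi$. So $\widetilde A^x$ can be enlarged to a $\beta^3$-sample. By a union bound, such a sample whp has shift distance at most $\beta/2$ for every live item within $S'$.

By Rule 2, all point items within $S'$ are live. For any pair $(e,e')$ in a fibre of $S'$, Rule 2 and the fibre size give a $g$ in that fibre with $(e,g)$ and $(g,e')$ both live. The triangle inequality bounds the shift distance for $(e,e')$ by $\beta$. ∎

#### The induction

For $j=k,k-1,\dots,1$ we construct a set $S_j\subseteq S^*$, weights $\mu_j$ summing to one on each $f_j$-fibre of $S_j$, and a *transversal* $M_j$, which has one element in each such fibre. A *random transversal* picks independently from these fibres according to $\mu_j$.

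Put $\alpha_j=L^{20(k-j)}\beta$. We maintain the following properties whp.

**(I1)** For $i\ge j$, the function $f_i$ is regular on $M_j$, with fibre size a power of two. Also $|M_j|=\Omega(\beta^{m(k-j)}|S^*|/D_j)$.

**(I2)** The set $S_j$ is $j$-closed.

**(I3)** For $h\le j$, the $f_h$-fibres of $S_j$ have size $\Theta(D_{h,j})$, for some number $D_{h,j}\in[\beta^{k-j}D_h,D_h]$. Also $\mu_j(e)=\Theta(1/D_{j,j})$.

**(I4)** With the outcome of stage $j$ fixed, a random transversal $M'$ can be coupled with two Poisson multisets $\Pi,\Pi'$, each of intensity $\alpha_j\mu_j$, so that whp
$$\partial_jM_j-\partial_jM'\in\Sigma^\pm(\Pi)+\Sigma^\pm(\Pi').$$
Here an element $e$ carries the vector $\partial_je$.

For $j=k$, take $S_k=S^*$, uniform weights on each fibre, and any transversal. The difference in (I4) is then zero.

Now let $j<k$. Condition on the earlier stages and on $R_{j+1},\dots,R_k$. These are independent of $R_j$. We assume that (I1)–(I4) hold for $j+1$, and that the conclusion of Claim 2 holds for $j$. Write $\alpha=\alpha_{j+1}$, so that $\beta\le\alpha\le L^{-40}$.

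Let $r$ be the largest power of two for which $w=r\mu_{j+1}$ has total at most $\beta$ on every $f_j$-fibre $u$ of $S_{j+1}$. By (I3) and Claim 1(a), this is well defined, and
$$r=\Omega(\beta^mD_{j+1}/D_j),\qquad w(u)=\Theta(\beta),\qquad w(e)=\Theta(\beta/D_{j,j+1}).\tag{6}$$
In particular, $L/\beta^2\le r\le N$. By (I2), (I3) and Claim 2, the point and pair systems of $(S_{j+1},w)$ are smooth.

In the point system, our target is twice the vector
$$b=r\,\partial_{j+1}M_{j+1}.$$

**Claim 3.** *For a 1-sample $F$ of the point system, $b-v(F)$ is $L^8\alpha$-small.*

*Proof.* For each $f_{j+1}$-fibre of $S_{j+1}$, run an independent unit-rate Poisson process whose arrivals carry independent elements drawn from $\mu_{j+1}$. The $l$-th arrivals form independent random transversals $M'_l$. The arrivals up to time $r$ form a Poisson multiset $\Pi$ of intensity $w$. Couple $F$ with $\Pi$ by Lemma 4(c), and write
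$$b-v(F)=\sum_{l=1}^r\big(v(M_{j+1})-v(M'_l)\big)+\Big(\sum_{l=1}^rv(M'_l)-v(\Pi)\Big)+\big(v(\Pi)-v(F)\big).$$

Apply (I4) independently for each $l$ and take the unions of the Poisson multisets. Both unions have intensity $\alpha w$. By Lemma 4(b), the first term is a sum of two $L^4\alpha$-small vectors.

Since $\beta^2r\ge L$, whp the $r$-th arrival of every process lies in $[(1-\beta)r,(1+\beta)r]$. The second term is then a signed subset sum of the arrivals in this interval. These have intensity $2\beta w$, so the term is $2L^4\beta$-small.

The third term is $L^4\beta$-small. Lemma 4(a) finishes the proof, as $5L^7\alpha\le L^8\alpha$. ∎

Put $\gamma=L^{11}\alpha$. Split a $(2+\gamma)$-sample of the point system into two $(1-\gamma/2)$-samples $C^0,C^1$ and two $\gamma$-samples $A^0,A^1$. Each group is used by $C^0$ with probability $\Theta(\beta)\ge\beta^2$. We couple this sample with $R_j$ so that $C^0$ uses every group whose $f_j$-value is reserved.

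**Claim 4.** *Whp there are $E^0\subseteq A^0$ and $E^1\subseteq A^1$ such that $M_j=C^0\cup C^1\cup E^0\cup E^1$ satisfies $\partial_{j+1}M_j=2b$.*

*Proof.* Draw fair bits on $A^0$ and $A^1$, and put
$$z^a=b-v(C^a)-Z_{A^a}\qquad(a=0,1).$$
The set $C^a$, together with the items of $A^a$ whose bit is one, is a 1-sample. So $z^a$ is $L^8\alpha$-small by Claim 3. By Lemma 3, $\mathbb E\,\mathrm{err}(z^a,A^{1-a})$ is negligible.

The bits of $A^{1-a}$ are still uniform given $z^a$ and $A^{1-a}$. Hence whp, for both values of $a$, there is $E^{1-a}\subseteq A^{1-a}$ with
$$v(E^{1-a})=Z_{A^{1-a}}+z^a.$$
Adding the two identities gives $v(E^0)+v(E^1)=2b-v(C^0)-v(C^1)$. ∎

Let $S_j$ be the union of the $f_j$-fibres of $S_{j+1}$ that meet $M_j$. For $e$ in such a fibre $u$, put $\mu_j(e)=w(e)/w(u)$. The four samples use disjoint groups, so $M_j$ is a transversal.

**Claim 5.** *Properties (I1)–(I4) hold for $j$ whp.*

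*Proof.* (I1) Passing from $M_{j+1}$ to $M_j$ multiplies every $f_i$-fibre size, $i>j$, by exactly $2r$. The $f_j$-fibres of $M_j$ are singletons. The size bound follows from (6).

(I2) The set $S_{j+1}$ is $(j+1)$-closed, and we kept every one of its $f_j$-fibres whose value lies in $R_j$.

(I3) Let $h\le j$. If $f_j$ is a function of $f_h$, each $f_h$-fibre is kept whole or dropped. In this case put $D_{h,j}=D_{h,j+1}$.

Otherwise, by Claim 1(c), an $f_h$-fibre meets every group in at most $D_h/G$ elements. The kept groups include those used by $C^0$ and are among those used by the whole sample. Both are independent selections with probabilities $\Theta(\beta)$. By Chernoff's bound, the fibre keeps $\Theta(\beta D_{h,j+1})$ elements, except with probability $\exp(-\Omega(\beta^mG))$. In this case put $D_{h,j}=\beta D_{h,j+1}$.

The estimate for $\mu_j$ follows from (6).

(I4) For each $e$ in the whole sample, draw an independent partner $e'$ from its group $u$, with probabilities $w(e')/w(u)$. Given the outcome of the stage, the partners of the elements of $M_j$ form a random transversal $M'$.

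We first study
$$z=\partial_jM_j-\partial_jM'=\sum_{e\in M_j}(\partial_je-\partial_je')$$
in the pair system, *without* conditioning on that outcome.

The pairs $(e,e')$ with $e\in C^a$ form a $(1-\gamma/2)$-sample, whose law is invariant under reversing pairs independently at random. Their sum is therefore $L^4\beta$-small, by Lemma 4(d). The pairs with $e\in E^a$ lie in a $\gamma$-sample, so their sum is $\gamma$-small. By Lemma 4(a), $z$ is $L^{15}\alpha$-small.

Select each group used by $C^0$ independently with probability $q=L^{18}\alpha/(1-\gamma/2)$. In each selected group draw a fresh pair from $\mu_j\times\mu_j$. The resulting set $W$ is an $L^{18}\alpha$-sample of the pair system. It is correlated with $z$, which Lemma 3 allows. Hence $z\in\Sigma^\pm(W)$ whp. For all but a negligible measure of outcomes of the stage, this remains true whp given the outcome.

Fix such an outcome. The first components of $W$ are picked independently from fibres of $S_j$, with $e$ picked with probability at most $q\mu_j(e)$. Since $1-e^{-2q}\ge q$, they can be embedded in a Poisson multiset of intensity $2q\mu_j\le\alpha_j\mu_j$. The same holds for the second components. This proves (I4). ∎

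All stages thus succeed with positive probability. By (I1) and Claim 1, every original function is regular on $M_1$, with fibre size a power of two. Moreover,
$$|M_1|=\Omega(\beta^{m^2}|T|)\ge NL^{-O(m^7)}.$$
This proves Theorem 1. ∎

### C. Necessary Number of Bits

A standard description-length argument shows that the form of the bound cannot be improved.

**Proposition 1.** *For fixed $t$ and large $n$, there is a source of $t$ blocks of $n$ bits for which every $B$ that makes it conditionally quasi-uniform has*
$$H(B)\ge(2^t-1)(\log n-\log\log n)-O_t(1).$$

*Proof.* Put $q=\lfloor n/2^t\rfloor$. For the nonempty $J\subseteq[t]$, choose independent uniform lengths $\ell_J\in[q]$, and then independent uniform strings $Y_J$ of those lengths. Let $X_i=(\ell,(Y_J)_{J\ni i})$, which fits into $n$ bits.

For nonempty $I$, we have $-\log p(X_I)=H(\ell)+s_I$, where $s_I=\sum_{J\cap I\ne\emptyset}\ell_J$. The integers $s_I$ determine $\ell$ by Möbius inversion. Conditional quasi-uniformity gives
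$$\imath_I:=\log\frac{p(X_I|B)}{p(X_I)}=H(\ell)+s_I-h_B(I).$$
Since $\imath_I\le-\log p(B)$ and $\mathbb E\,\imath_I\ge0$, we have $\mathbb E|\imath_I|\le2H(B)$.

An integer variable with mean absolute value $a$ has entropy at most $\log(a+1)+O(1)$. Thus $H(s_I|B)\le\log(H(B)+1)+O(1)$, and
$$(2^t-1)\log q=H(\ell)\le H(B)+(2^t-1)\big(\log(H(B)+1)+O(1)\big).$$
The proposition follows. ∎

## V. Applications

Let $B$ be the variable from Theorem 2.

**Corollary 2 (Fair bits in any order).** *Given $B=b$ and any ordering of the blocks, each block can be converted on arrival, using the earlier blocks, into a string whose length depends only on $b$, the ordering and the position. The concatenation is exactly uniform and determines $X$. Its length, averaged over $b$, is at least $H(X)-H(B)$.*

*Proof.* Given the earlier blocks $X_J$, the next block $X_i$ is uniform on $2^{h_b(J\cup\{i\})-h_b(J)}$ values. Output its rank among them. The total length is $h_b([t])$, whose mean is $H(X|B)$. ∎

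**Corollary 3 (Sampling).** *Let $I\subseteq[t]$ be a random set containing each index with probability at least $\theta$. For every $b$,*
$$\mathbb E_I\,H_\infty(X_I|B=b)\ge\theta\,H_\infty(X|B=b),$$
*where the entropy on the left is computed for each fixed $I$.*

*Proof.* By Corollary 1, these min-entropies are Shannon entropies. Hence
$$H_\infty(X_I|B=b)\ge\sum_{i\in I}H(X_i|X_1,\dots,X_{i-1},B=b).$$
Take expectations and apply the chain rule. ∎

This is useful for a few long blocks. For many blocks the cost of $B$ is prohibitive, and Vadhan's sampling lemma [Vad03] is the better tool.

**Corollary 4 (Semiregular decompositions).** *For fixed $m$, the $N\ge2$ edges of any $m$-partite $m$-uniform multi-hypergraph can be partitioned into $O_m((\log 2N)^{cm^7})$ subhypergraphs, in each of which all non-isolated vertices of the same class have the same degree.*

*Proof.* Apply Theorem 1, with $f_j$ sending an edge to its vertex in class $j$. ∎

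## VI. Conclusion

For a fixed number of blocks, logarithmically many spoiled bits make all min-entropy chain rules exact at once. We have not optimized the coefficient of $\log n$, which lies between $2^t-1$ and $O(2^{7t})$. Its true value remains open. So does the problem of finding the partition in time polynomial in $N$, since our proof samples from posterior distributions of subset sums.
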